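# Exact Complementary Violation and the Fritz John Conditions for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The enhanced Fritz John theorem of Bertsekas and Ozdaglar gives an asymptotic relation between the multipliers at a local minimum and the constraint violations at nearby points of lower cost. We show that the relation can be made exact. The setting is theirs: a smooth finite-dimensional problem with equalities, inequalities, and a closed abstract set constraint. Unless zero is a Lagrange multiplier, there exist a Fritz John multiplier and arbitrarily close points of lower cost that violate the constraints with nonzero multipliers and *satisfy all the others*. If the normal cone of the abstract set is a finite union of closed convex cones, the vector of violations at each of these points is, after scaling, *itself a Fritz John multiplier*. This covers convex sets, regular sets, and finite unions of polyhedra. For an arbitrary closed set the same holds with Clarke's normal cone. We derive consequences for minimum-norm multipliers and exact penalty functions, and give versions for Lipschitz and for convex problems.

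## 1. INTRODUCTION

This paper is concerned with first order necessary conditions for the problem

$$\text{minimize } f(x) \quad \text{subject to } x\in C, \tag{1.1}$$

where

$$C=\{x\in X \mid h_i(x)=0,\ i=1,\dots,m,\ \ g_j(x)\le 0,\ j=1,\dots,r\}. \tag{1.2}$$

The set $X\subset\Re^n$ is nonempty and closed. Except where stated otherwise, $f,h_i,g_j$ are smooth (continuously differentiable) on $\Re^n$. Norms are Euclidean, $x'y$ is the inner product, and $B(x,\rho)$ is the closed ball with center $x$ and radius $\rho$. We put $p=m+r$, $g_j^+=\max\{0,g_j\}$, and

$$G=(h_1,\dots,h_m,g_1,\dots,g_r),\qquad v=(h_1,\dots,h_m,g_1^+,\dots,g_r^+).$$

We call $v(x)$ the *violation vector* at $x$. The columns of the matrix $\nabla G(x)$ are the constraint gradients. The function $\operatorname{sgn}$ takes the values $-1,0,1$ and acts on vectors componentwise.

We write $T_X(x)$ for the tangent cone of $X$ at $x$ and $T_X(x)^*$ for its polar. The *normal cone* $N_X(x)$ of Mordukhovich [Mor76] consists of all limits of vectors $z^k\in T_X(x^k)^*$ with $x^k\in X$ and $x^k\to x$. Its closed convex hull is Clarke's normal cone. The set $X$ is *regular* at $x$ if $N_X(x)=T_X(x)^*$, as is the case when $X$ is convex.

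A cone will be called *piecewise convex* if it is a union of finitely many closed convex cones. The cone $N_X(x)$ is piecewise convex when $X$ is regular at $x$. It is also piecewise convex when $X$ is a finite union of polyhedra, because $T_X(\cdot)^*$ then takes only finitely many values.

For a given $x^*\in C$, let

$$Y=\{y=(\lambda,\mu)\in\Re^m\times\Re^r \mid \mu\ge0,\ \ \mu_j=0 \text{ if } g_j(x^*)<0\}.$$

The classical Fritz John conditions state that at a local minimum $x^*$ there exist $\mu_0\ge0$ and $y\in Y$, not both zero, with

$$-\big(\mu_0\nabla f(x^*)+\nabla G(x^*)y\big)\in N_X(x^*) \tag{1.3}$$

(John [Joh48], Mangasarian and Fromovitz [MaF67], Rockafellar [Roc93]). Following Bertsekas and Ozdaglar [BeO02], we call $y\in Y$ an *R-multiplier* if Eq. (1.3) holds with $\mu_0=1$. We call it a *Lagrange multiplier* if this remains true with $T_X(x^*)^*$ in place of $N_X(x^*)$.

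The main theorem of [BeO02] (Prop. 1 there) builds on work of McShane [McS73] and Hestenes [Hes75]. It adds to Eq. (1.3) the *complementary violation* (CV) condition: if $y\ne0$, some sequence $\{x^k\}\subset X$ converging to $x^*$ satisfies $f(x^k)<f(x^*)$ and

$$y_iv_i(x^k)>0\ \text{ if } y_i\ne0,\qquad |v_i(x^k)|=o\Big(\min_{l:\,y_l\ne0}|v_l(x^k)|\Big)\ \text{ if } y_i=0. \tag{1.4}$$

Later work has gone in three directions.

(a) *Wider classes of problems.* Enhanced conditions are known for complementarity constraints (Kanzow and Schwartz [KaS10]), Lipschitz data (Ye and Zhang [YeZ13]), and geometric constraints in Banach spaces (Guo, Ye, and Zhang [GYZ13]). They are also known for other generalized derivatives (Khare and Nath [KhN21], Luo [Luo26]).

(b) *Constraint qualifications.* Directional forms of quasinormality were given by Bai, Ye, and Zhang [BYZ19] and by Benko, Červinka, and Hoheisel [BCH22]. For $X=\Re^n$, Andreani et al. used both parts of Eq. (1.4) to define relaxed quasinormality [AHSS24]. They showed in [AHPS25] that it is equivalent to a local error bound when the constraint gradients are locally Lipschitz. See also [AnSS24].

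(c) *Sharper relations between multipliers and violations.* Bertsekas, Ozdaglar, and Tseng [BOT06] treated convex problems, and Bertsekas [Ber06] treated smooth problems with a convex tangent cone. They showed that a nonzero Lagrange multiplier $\bar y$ of minimum norm satisfies, along a suitable sequence,

$$\frac{v(x^k)}{\|v(x^k)\|}\to\frac{\bar y}{\|\bar y\|},\qquad \frac{f(x^*)-f(x^k)}{\|v(x^k)\|}\to\|\bar y\|. \tag{1.5}$$

Equations (1.4) and (1.5) allow every $x^k$ to violate the constraints with zero multipliers. They therefore do not imply that relaxing the constraints with nonzero multipliers permits any cost reduction, and Example 1 shows that it may not.

We prove two relations that hold for every $k$, with no error term and no constraint qualification. Suppose that $x^*$ is a local minimum at which $0$ is not a Lagrange multiplier. First, for every closed $X$, Eq. (1.4) can be replaced by

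$$\operatorname{sgn}v(x^k)=\operatorname{sgn}y. \tag{1.6}$$

Second, if $N_X(x^*)$ is piecewise convex, the sequence can be chosen so that, in addition, a positive multiple of each $v(x^k)$ satisfies Eq. (1.3). For instance, if $X=\Re^n$, every neighborhood of $x^*$ contains an infeasible point $x$ with $f(x)<f(x^*)$ and

$$\tau\nabla f(x^*)+\sum_{i=1}^m h_i(x)\nabla h_i(x^*)+\sum_{j=1}^r g_j^+(x)\nabla g_j(x^*)=0 \tag{1.7}$$

for some $\tau\ge0$. One can take $\tau>0$ whenever a Lagrange multiplier exists. Note that the gradients in Eq. (1.7) are evaluated at $x^*$, and their coefficients at $x$.

When the active constraint gradients are linearly independent, Eq. (1.7) follows from the inverse function theorem. For linear programs, it reflects the known fact that a quadratic penalty gives an exact dual solution at a finite parameter value (see Mangasarian [Man04]). To our knowledge, the general statement is new even for $X=\Re^n$.

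In Section 2, we prove the main result and apply it to the Lagrange multiplier of minimum norm. In Section 3, we derive a test for exactness of a penalty function. In Section 4, we treat Lipschitz and convex problems. Section 5 gives examples that separate our results from the earlier ones and indicate their limits.

## 2. EXACT FRITZ JOHN CONDITIONS

For a local minimum $x^*$, define the *penalty threshold*

$$\kappa=\inf\big\{c>0 \mid x^* \text{ is a local minimum of } f+c\|v\| \text{ over } X\big\},$$

with the conventions $\inf\emptyset=\infty$ and $1/\infty=0$. It is the largest limiting rate of cost reduction per unit of violation near $x^*$. Its finiteness amounts to calmness of the problem at $x^*$ (Burke [Bur91]).

**Proposition 1:** Let $x^*$ be a local minimum of problem (1.1)-(1.2).

(a) If $\kappa=0$, then $0$ is a Lagrange multiplier.

(b) Suppose that $0<\kappa\le\infty$, and set $\mu_0=1/\kappa$. Let $\epsilon>0$, let $A$ be a finite subset of $\Re^p$, and let $N$ be a piecewise convex cone containing $N_X(x^*)$. Then there exist a nonzero $y^*\in Y$, a sequence $\{x^k\}\subset X$ converging to $x^*$, and scalars $c^k>0$ such that:

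(i) $-\big(\mu_0\nabla f(x^*)+\nabla G(x^*)y^*\big)\in N_X(x^*)$.

(ii) For all $k$,
$$f(x^k)<f(x^*),\qquad \operatorname{sgn}v(x^k)=\operatorname{sgn}y^*,$$
and $\operatorname{sgn}\big(a'v(x^k)\big)=\operatorname{sgn}(a'y^*)$ for all $a\in A$.

(iii) For all $k$,
$$-\big(\mu_0\nabla f(x^*)+c^k\nabla G(x^*)v(x^k)\big)\in N.$$

(iv) The vectors $c^kv(x^k)$ converge to a unit vector within distance $\epsilon$ of $y^*$, and
$$\frac{f(x^*)-f(x^k)}{\|v(x^k)\|}\to\kappa .$$

**Proof:** (a) Let $L$ be a Lipschitz constant of $v$ near $x^*$. For each $c>0$ we have $f(x)-f(x^*)\ge-cL\|x-x^*\|$ for all $x\in X$ near $x^*$. Hence $\nabla f(x^*)'d\ge-cL\|d\|$ for all $d\in T_X(x^*)$, and we let $c\to0$.

(b) The main part of the argument uses no derivatives of $f$ or $G$, and we give it in a form that will also serve in Section 4. Say that $x^*$ is *asymptotically stationary* for a function $\Phi$ if there exist $z^k\in X$ and $\epsilon^k\ge0$, with $z^k\to x^*$ and $\epsilon^k\to0$, such that each $z^k$ is a local minimum of $\Phi(x)+\epsilon^k\|x-z^k\|$ over $X$. Define

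$$M=\{y\in Y \mid x^* \text{ is asymptotically stationary for } \mu_0f+y'G\}.$$

The first lemma writes violation vectors as positive combinations of elements of $M$. Each of these elements lies within a prescribed distance of the earlier ones, and that distance may depend on the earlier element in an arbitrary way.

**Lemma 1:** Let $x^*$ be a local minimum with $\kappa>0$, and assume only that $f$ and $G$ are Lipschitz near $x^*$. Let $\delta:\Re^p\to(0,\infty)$ be any function. Then there exist linearly independent vectors $y^{(1)},\dots,y^{(q)}\in M$, with $1\le q\le p$, and a sequence $\{x^k\}\subset X$ converging to $x^*$ such that:

(1) $\|y^{(1)}\|=1$, and $\|y^{(s)}-y^{(l)}\|<\delta(y^{(l)})$ whenever $l\le s$.

(2) $v(x^k)=\sum_{l=1}^q t_l^k\,y^{(l)}$ with all $t_l^k>0$, and $t_l^k/t_1^k\to0$ for $l\ge2$.

(3) $f(x^k)<f(x^*)$ for all $k$, and $\big(f(x^*)-f(x^k)\big)/\|v(x^k)\|\to\kappa$.

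**Proof:** We may assume that $f(x^*)=0$. By decreasing $\delta$, we may also assume that

$$\delta(y)\le|y_i|\quad\text{whenever } y_i\ne0. \tag{2.1}$$

Fix $\bar\rho>0$ and $L>0$ such that $f$ and $v$ are $L$-Lipschitz on $B(x^*,\bar\rho)$, and $f\ge0$ on $C\cap B(x^*,\bar\rho)$. We discard finitely many terms of a sequence whenever convenient.

A *frame of length $s$* consists of orthonormal vectors $e^{(1)},\dots,e^{(s)}\in\Re^p$ and positive weights $\sigma_1=1,\sigma_2,\dots,\sigma_s$. Given a frame, let $Q_0$ be the identity, and let $Q_l$ be the orthogonal projection on $\{e^{(1)},\dots,e^{(l)}\}^\perp$. Put

$$d_l(x)=\|Q_lv(x)\|,\qquad y^{(l)}=\sigma_1e^{(1)}+\dots+\sigma_le^{(l)},\qquad F_s(x)=\mu_0f(x)+\sum_{l=1}^s\sigma_ld_{l-1}(x).$$

The functions $d_l$ are $L$-Lipschitz on $B(x^*,\bar\rho)$, and $\|v\|=d_0\ge d_1\ge\dots\ge d_s$.

A sequence $\{x^k\}\subset X$ converging to $x^*$ is *adapted* to the frame if:

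(A1) For $l=1,\dots,s$, we have $d_{l-1}(x^k)>0$ and $Q_{l-1}v(x^k)/d_{l-1}(x^k)\to e^{(l)}$.

(A2) $-f(x^k)/d_0(x^k)\to\kappa$.

(A3) For some $\theta>0$ and some nonnegative $\epsilon^k\to0$,
$$F_s(x^k)\le F_s(x)+\epsilon^k\|x-x^k\|,\qquad\forall\ x\in X\cap B\big(x^k,\theta d_0(x^k)\big).$$

Since $Q_lQ_{l-1}=Q_l$ and $Q_le^{(l)}=0$, applying $Q_l$ to the limit in (A1) gives

$$d_l(x^k)/d_{l-1}(x^k)\to0,\qquad l=1,\dots,s. \tag{2.2}$$

*Step 1: Some frame of length 1 has an adapted sequence.* Let

$$\alpha^k=\mu_0+1/k,\qquad\beta^k=\max\{0,\mu_0-1/k\},\qquad\gamma^k=2L/k,\qquad\phi^k=\alpha^kf+d_0 .$$

Since $1/\alpha^k<\kappa$, the point $x^*$ is not a local minimum of $\phi^k$ over $X$. It is a local minimum of $\beta^kf+d_0$ over $X$, because either $\beta^k=0$ or $1/\beta^k>\kappa$. Choose $\rho^k\in(0,\bar\rho/k]$ such that $\beta^kf+d_0\ge0$ on $X^k=X\cap B(x^*,\rho^k)$. Then

$$\phi^k(x)\ge(\alpha^k-\beta^k)f(x)\ge-\gamma^k\|x-x^*\|,\qquad\forall\ x\in X^k.$$

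Choose $u^k\in X$ with $\|u^k-x^*\|\le\rho^k/4$ and $\phi^k(u^k)<0$. Let $x^k$ minimize $\phi^k(x)+2\gamma^k\|x-u^k\|$ over the compact set $X^k$. Then

$$-\gamma^k\|x^k-x^*\|+2\gamma^k\|x^k-u^k\|\le\phi^k(x^k)+2\gamma^k\|x^k-u^k\|\le\phi^k(u^k)<0. \tag{2.3}$$

Thus $2\|x^k-u^k\|<\|x^k-x^*\|\le\|x^k-u^k\|+\rho^k/4$, which gives $\|x^k-x^*\|<\rho^k/2$.

Equation (2.3) also gives $\phi^k(x^k)<0$, so $f(x^k)<0$. Hence $x^k\notin C$, so that $d_0(x^k)>0$, and

$$\beta^k\le\frac{d_0(x^k)}{-f(x^k)}<\alpha^k .$$

This proves (A2).

By the choice of $x^k$ and the triangle inequality, $\phi^k(x^k)\le\phi^k(x)+2\gamma^k\|x-x^k\|$ on $X^k$. Since $d_0(x^k)/L\le\|x^k-x^*\|<\rho^k/2$, the set $X^k$ contains $X\cap B(x^k,d_0(x^k)/L)$. As $F_1=\phi^k-f/k$, (A3) holds with $\theta=1/L$ and $\epsilon^k=2\gamma^k+L/k$. To obtain (A1), we pass to a subsequence along which $v(x^k)/d_0(x^k)$ converges, and call the limit $e^{(1)}$.

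*Step 2: An alternative.* Let $\{x^k\}$ be adapted to a frame of length $s$, and let $\bar\sigma\in(0,1]$. We claim that one of the following holds.

(E) The frame can be extended by a vector $e^{(s+1)}$ and a weight $\sigma_{s+1}\le\bar\sigma$, so that the extended frame has an adapted sequence.

(T) The given frame has an adapted sequence along which $d_s$ is identically zero.

Let
$$\eta^k=\sqrt{d_s(x^k)/d_{s-1}(x^k)}+1/k .$$
By Eq. (2.2), $\eta^k\to0$. For $\sigma\in(0,\bar\sigma]$, let $z=z^k(\sigma)$ minimize

$$F_s(x)+\sigma d_s(x)+(\epsilon^k+\eta^k)\|x-x^k\|$$

over $X\cap B(x^k,\theta d_0(x^k))$. Comparing $z$ with $x^k$, and then using (A3), we obtain

$$\begin{aligned}F_s(z)+\sigma d_s(z)+(\epsilon^k+\eta^k)\|z-x^k\|&\le F_s(x^k)+\sigma d_s(x^k)\\&\le F_s(z)+\epsilon^k\|z-x^k\|+\sigma d_s(x^k).\end{aligned}$$

Therefore

$$\|z-x^k\|\le d_s(x^k)/\eta^k\le\eta^kd_{s-1}(x^k), \tag{2.4}$$

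a bound that does not depend on $\sigma$. It follows that, for $l=1,\dots,s$,

$$\|Q_{l-1}v(z)-Q_{l-1}v(x^k)\|\le L\eta^kd_{l-1}(x^k),\qquad|f(z)-f(x^k)|\le L\eta^kd_0(x^k).$$

Hence the points $z^k(\sigma)$ converge to $x^*$ and satisfy (A1) and (A2) for the given frame, even if $\sigma$ varies with $k$.

Equation (2.4) also shows that $B(z,\theta d_0(z)/2)\subset B(x^k,\theta d_0(x^k))$ as soon as $\eta^k+\theta(1+L\eta^k)/2\le\theta$. For such $k$, the choice of $z$ and the triangle inequality give

$$F_s(z)+\sigma d_s(z)\le F_s(x)+\sigma d_s(x)+(\epsilon^k+\eta^k)\|x-z\|,\qquad\forall\ x\in X\cap B\big(z,\theta d_0(z)/2\big). \tag{2.5}$$

Suppose first that for some $\sigma$ we have $d_s(z^k(\sigma))>0$ for infinitely many $k$. Along a subsequence of these $k$, the vectors $Q_sv(z^k(\sigma))/d_s(z^k(\sigma))$ converge to a unit vector $e^{(s+1)}$ orthogonal to $e^{(1)},\dots,e^{(s)}$. With $\sigma_{s+1}=\sigma$, Eq. (2.5) is (A3) for the extended frame. Thus (E) holds.

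Otherwise, for each $\sigma$ we have $d_s(z^k(\sigma))=0$ for all large $k$. Choose $k_1<k_2<\cdots$ so that $d_s$ vanishes at $\bar x^\nu=z^{k_\nu}(\bar\sigma/\nu)$. Then $d_s(x)\le L\|x-\bar x^\nu\|$, so Eq. (2.5) gives (A3) for $\{\bar x^\nu\}$ and the given frame, with the constants $\theta/2$ and $\epsilon^{k_\nu}+\eta^{k_\nu}+L\bar\sigma/\nu$. Thus (T) holds.

*Step 3: Construction of the vectors $y^{(l)}$.* Starting with the frame of Step 1, we apply Step 2 repeatedly. At length $s$ we take $\bar\sigma\in(0,1]$ with

$$\bar\sigma<\min_{l\le s}\big\{\delta(y^{(l)})-\|y^{(s)}-y^{(l)}\|\big\}.$$

Since $\|y^{(s+1)}-y^{(s)}\|=\sigma_{s+1}\le\bar\sigma$, induction shows that this minimum stays positive, which is property (1). A frame has length at most $p$, so (T) occurs at some length $q\le p$. The vectors $y^{(1)},\dots,y^{(q)}$ are linearly independent, because the $e^{(l)}$ are orthonormal and the weights are positive.

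*Step 4: Each $y^{(s)}$ belongs to $M$.* Let $\{x^k\}$ be a sequence adapted to the frame of length $s$ obtained in Step 3. Suppose that $y^{(s)}_i\ne0$, and let $l\le s$ be the first index with $e^{(l)}_i\ne0$. The $i$th coordinate of $Q_{l-1}v(x^k)$ is then $v_i(x^k)$. By (A1), for large $k$ it has the sign of $e_i^{(l)}$, which is the sign of $y^{(l)}_i=\sigma_le^{(l)}_i$. By property (1) and Eq. (2.1), this is also the sign of $y^{(s)}_i$. So for large $k$,

$$y^{(s)}_iv_i(x^k)>0\quad\text{whenever } y^{(s)}_i\ne0 .$$

If such an index $i$ corresponds to an inequality $g_j$, then $y_i^{(s)}>0$ and $g_j(x^k)>0$, and hence $g_j(x^*)=0$. It follows that $y^{(s)}\in Y$. It also follows that $(y^{(s)})'v(x)=(y^{(s)})'G(x)$ in a neighborhood of each $x^k$.

By (A1), the function $\Psi(u)=\sum_{l=1}^s\sigma_l\|Q_{l-1}u\|$ is differentiable at $v(x^k)$, and $\nabla\Psi(v(x^k))\to y^{(s)}$. Let

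$$\zeta^k=L\big(\|\nabla\Psi(v(x^k))-y^{(s)}\|+1/k\big),$$

so that $\zeta^k\to0$. For each $k$ and all $x$ close enough to $x^k$,

$$\Psi(v(x))-\Psi(v(x^k))\le(y^{(s)})'\big(G(x)-G(x^k)\big)+\zeta^k\|x-x^k\|.$$

Since $F_s(x)=\mu_0f(x)+\Psi(v(x))$, (A3) now shows that $x^k$ is a local minimum over $X$ of

$$\mu_0f(x)+(y^{(s)})'G(x)+(\epsilon^k+\zeta^k)\|x-x^k\|.$$

Thus $y^{(s)}\in M$.

*Step 5: Representation of the violation vectors.* Let $\{x^k\}$ be the sequence given by (T) at length $q$. Property (3) follows from (A2). Since $d_q(x^k)=0$, we have $v(x^k)=\sum_{l=1}^q\xi_l^ke^{(l)}$, where

$$\xi_l^k=(e^{(l)})'v(x^k)=(e^{(l)})'Q_{l-1}v(x^k).$$

By (A1), $\xi_l^k/d_{l-1}(x^k)\to1$. Substituting $e^{(l)}=(y^{(l)}-y^{(l-1)})/\sigma_l$, with $y^{(0)}=0$, we obtain $v(x^k)=\sum_lt_l^ky^{(l)}$, where

$$t_l^k=\frac{\xi_l^k}{\sigma_l}-\frac{\xi_{l+1}^k}{\sigma_{l+1}}\quad(l<q),\qquad t_q^k=\frac{\xi_q^k}{\sigma_q}.$$

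By Eq. (2.2), $t_l^k/d_{l-1}(x^k)\to1/\sigma_l$. Hence all the $t_l^k$ are positive for large $k$, and $t_l^k/t_1^k\to0$ for $l\ge2$. This is property (2). **Q.E.D.**

We now choose the function $\delta$.

**Lemma 2:** Under the assumptions of Lemma 1, let $\epsilon>0$, let $A\subset\Re^p$ be finite, and let $K\supset M$ be a union of finitely many closed convex sets. Then there exist a nonzero $y^*\in M$, a sequence $\{x^k\}\subset X$ converging to $x^*$, and scalars $c^k>0$ such that conditions (ii) and (iv) of Prop. 1 hold, and $c^kv(x^k)\in K$ for all $k$.

**Proof:** Add the coordinate vectors to $A$. Write $K=\bigcup_bK_b$, where the finitely many sets $K_b$ are nonempty, closed, and convex. Let $\delta(y)$ be the smallest of the following positive numbers:

$$\epsilon;\qquad |a'y|/\|a\|\ \text{ for } a\in A \text{ with } a'y\ne0;\qquad\operatorname{dist}(y,K_b)\ \text{ for } b\text{ with } y\notin K_b .$$

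Apply Lemma 1, and set $y^*=y^{(q)}$ and $c^k=1/\sum_lt_l^k$. Then $c^kv(x^k)$ is a convex combination of $y^{(1)},\dots,y^{(q)}$ with positive coefficients, and it converges to $y^{(1)}$. Properties (1) and (3) give condition (iv), as well as $f(x^k)<f(x^*)$.

Let $a\in A$. If $a'y^{(l)}\ne0$, then $|a'(y^*-y^{(l)})|<|a'y^{(l)}|$, so $a'y^{(l)}$ and $a'y^*$ have the same sign. Thus every nonzero term of

$$a'v(x^k)=\sum_{l=1}^q t_l^k\,a'y^{(l)}$$

has the sign of $a'y^*$, and the last term is $t_q^ka'y^*$. This proves condition (ii).

Finally, $y^*\in K_b$ for some $b$. If some $y^{(l)}$ were outside $K_b$, we would have $\|y^*-y^{(l)}\|<\operatorname{dist}(y^{(l)},K_b)$, which is impossible. So $K_b$ contains all the $y^{(l)}$, and by convexity it contains $c^kv(x^k)$. **Q.E.D.**

To finish the proof of Prop. 1, let $\partial$ denote the limiting subdifferential, which reduces to the gradient for a smooth function. If $\Phi$ is Lipschitz near $z$, and $z$ is a local minimum of $\Phi(x)+\eta\|x-z\|$ over $X$, then

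$$0\in\partial\Phi(z)+N_X(z)+B(0,\eta).$$

This follows from Fermat's rule and the sum rule (Rockafellar and Wets [RoW98], 10.1 and 10.10). The mapping $N_X$ has a closed graph. Where $\Phi$ is locally Lipschitz, $\partial\Phi$ has a closed graph and is locally bounded ([RoW98], 6.6, 8.7, and 9.13). Passing to the limit in the definition of $M$, we obtain

$$0\in\partial(\mu_0f+y'G)(x^*)+N_X(x^*),\qquad\forall\ y\in M. \tag{2.6}$$

For smooth data, Eq. (2.6) is Eq. (1.3). Hence $M$ is contained in

$$K=\big\{y \mid -\big(\mu_0\nabla f(x^*)+\nabla G(x^*)y\big)\in N\big\}.$$

This set is the inverse image of $N$ under an affine map, so it is a finite union of closed convex sets. Lemma 2 now gives (i)-(iv). **Q.E.D.**

Let us say that $y\in Y$ satisfies the *exact CV condition* if either $y=0$, or Eq. (1.6) and $f(x^k)<f(x^*)$ hold along some sequence $\{x^k\}\subset X$ converging to $x^*$. Since $N=\Re^n$ is always admissible, Prop. 1 provides Fritz John multipliers with this property for every closed $X$. It thus contains Prop. 1 of [BeO02], under the same hypotheses, with the $o(\cdot)$ terms of Eq. (1.4) replaced by zero.

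The set $A$ allows further agreement between multipliers and violations. For example, if $A$ contains the sums and differences of pairs of coordinate vectors, the constraints are ranked in the same way by $|y_i^*|$ and by $|v_i(x^k)|$, ties included.

When $N_X(x^*)$ is piecewise convex we may take $N=N_X(x^*)$, and then every $c^kv(x^k)$ is a Fritz John multiplier. For an arbitrary closed $X$ we may take $N$ to be Clarke's normal cone. We do not know whether condition (iii) holds with $N=N_X(x^*)$ for every closed $X$.

Two ingredients of the proof come from earlier work. The perturbed minimizations in Steps 1 and 2 are a finite-dimensional form of Ekeland's principle [Eke74], which was used for multiplier rules by Clarke [Cla83] and for quasinormality in [BCH22]. The vectors in (A1) form the Frenet frame of the sequence $\{v(x^k)\}$ in the sense of Cabrer and Mundici [CaM15], who also use simplices associated with such frames. What we add is to rebuild the sequence at each stage, so that each new frame vector produces a new multiplier. McShane's quadratic penalty sequence, used in [BeO02], does not in general satisfy condition (ii) or (iii) (see Example 3).

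### Violation Vectors and the Multiplier of Minimum Norm

Lagrange multipliers may exist even though $\kappa=\infty$ (see Example 7 of [BeO02]). The next result covers this case as well.

**Proposition 2:** Let $x^*$ be a local minimum at which the set of Lagrange multipliers is nonempty, and assume that its element $\bar y$ of minimum norm is nonzero.

(a) For every $\epsilon>0$, some R-multiplier of norm at most $\|\bar y\|+\epsilon$ satisfies the exact CV condition.

(b) If $X$ is regular at $x^*$, there exist a sequence $\{x^k\}\subset X$ converging to $x^*$ and scalars $b^k>0$ such that, for every $k$, we have $f(x^k)<f(x^*)$ and $b^kv(x^k)$ is a Lagrange multiplier satisfying the exact CV condition. Moreover,

$$b^kv(x^k)\to\bar y,\qquad\frac{f(x^*)-f(x^k)}{\|v(x^k)\|}\to\|\bar y\|.$$

**Proof:** Let $\ell=f+\bar y'G$, so that $\ell(x^*)=f(x^*)$ and $-\nabla\ell(x^*)\in T_X(x^*)^*$. By Th. 6.11 of [RoW98], every vector of $T_X(x^*)^*$ is the gradient at $x^*$ of a smooth function whose maximum over $X$ is attained at $x^*$. Hence there is a smooth $\psi$ with

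$$\psi(x^*)=f(x^*),\qquad\nabla\psi(x^*)=\nabla\ell(x^*),\qquad\psi\ge f(x^*)\ \text{ on } X.$$

Define
$$\omega(x)=\sqrt{\big(\psi(x)-\ell(x)\big)^2+\|x-x^*\|^4}.$$
Then $\omega(x)=o(\|x-x^*\|)$, and for $x\ne x^*$,
$$\|\nabla\omega(x)\|\le\|\nabla\psi(x)-\nabla\ell(x)\|+2\|x-x^*\|.$$
So $\omega$ is smooth and nonnegative, with $\omega(x^*)=0$ and $\nabla\omega(x^*)=0$. Since $\bar y'G\le\bar y'v\le\|\bar y\|\,\|v\|$, we have

$$f+\omega+\|\bar y\|\,\|v\|\ge\ell+\omega\ge\psi\ge f(x^*)\quad\text{on } X. \tag{2.7}$$

The cost $\tilde f=f+2\omega$ has a local minimum over $C$ at $x^*$, with the same multipliers as $f$. Its penalty threshold $\tilde\kappa$ is at most $\|\bar y\|$ by Eq. (2.7). It is positive by Prop. 1(a), since $\bar y\ne0$. Also, $\tilde f(x)<\tilde f(x^*)$ implies $f(x)<f(x^*)$.

(a) Apply Prop. 1(b) to $\tilde f$, with $N=\Re^n$ and with $\epsilon/\|\bar y\|$ in place of $\epsilon$. The vector $\tilde\kappa y^*$ has the required properties.

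(b) Apply Prop. 1(b) to $\tilde f$ with $N=T_X(x^*)^*$, and let $b^k=\tilde\kappa c^k$. By (ii) and (iii), the vectors $b^kv(x^k)$ are Lagrange multipliers with a common sign pattern. Hence each satisfies the exact CV condition. By (iv), they converge to a vector of norm $\tilde\kappa\le\|\bar y\|$. The set of Lagrange multipliers is closed and convex, so the limit is $\bar y$, and $\tilde\kappa=\|\bar y\|$.

Condition (iv) and Eq. (2.7) now give

$$\frac{f(x^*)-f(x^k)-2\omega(x^k)}{\|v(x^k)\|}\to\|\bar y\|,\qquad\frac{f(x^*)-f(x^k)-\omega(x^k)}{\|v(x^k)\|}\le\|\bar y\|.$$

Since $\omega\ge0$, subtraction yields $\omega(x^k)/\|v(x^k)\|\to0$, and the last assertion follows. **Q.E.D.**

Part (a) requires no convexity of the tangent or normal cone. Part (b) sharpens Eq. (1.5) for regular $X$: the scaled violation vectors approach $\bar y$ from within the set of Lagrange multipliers. In particular, if $X$ is regular at $x^*$ and the Lagrange multiplier is unique and nonzero, each $v(x^k)$ is exactly a positive multiple of it.

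## 3. CONSTRAINT QUALIFICATIONS AND EXACT PENALTY FUNCTIONS

Given $x^*\in C$ and a piecewise convex cone $N\supset N_X(x^*)$, consider the set

$$W=\{x\in X \mid -\nabla G(x^*)v(x)\in N\}.$$

It lies between $C$ and $X$, and does not depend on the cost. For $X=\Re^n$ and $N=\{0\}$, it is the solution set of Eq. (1.7) with $\tau=0$. Exactness of the penalty function can be decided on $W$ alone.

**Proposition 3:** Let $x^*$ be a local minimum of problem (1.1)-(1.2), and let $W$ be as above.

(a) We have $\kappa<\infty$ if and only if, for some $c>0$, the point $x^*$ is a local minimum of $f+c\|v\|$ over $W$.

(b) If $W$ and $C$ coincide near $x^*$, then $\kappa<\infty$, and some R-multiplier satisfies the exact CV condition.

**Proof:** (a) The condition is necessary because $W\subset X$. Conversely, if $\kappa=\infty$, then $\mu_0=0$ in Prop. 1(b), and condition (iii) gives $x^k\in W$. By condition (iv), for every $c$ we have $f(x^k)+c\|v(x^k)\|<f(x^*)$ for all large $k$.

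(b) Part (a) gives $\kappa<\infty$. We take the multiplier $0$ if $\kappa=0$, and $\kappa y^*$ otherwise. **Q.E.D.**

Since all norms on $\Re^p$ are equivalent, the hypothesis of part (b) implies that $C$ admits an exact penalty in the sense of [BeO02].

Recall that $x^*$ is *quasinormal* if no nonzero $y\in Y$ satisfies both Eq. (1.3) with $\mu_0=0$ and the first part of Eq. (1.4) along a sequence in $X$ converging to $x^*$. When $N_X(x^*)$ is piecewise convex and $N=N_X(x^*)$, quasinormality implies the hypothesis of part (b). Indeed, suppose that points $x^k\in W\setminus C$ converge to $x^*$. Along a subsequence their violation vectors have a common sign pattern, and any one of these vectors contradicts quasinormality.

Examples 2 and 4 show that the converse fails. For $X=\Re^n$, we do not claim that the hypothesis is weaker than relaxed quasinormality. Its advantage there is that it involves neither unknown multipliers nor rates of convergence.

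## 4. EXTENSIONS UNDER LIPSCHITZ AND CONVEXITY ASSUMPTIONS

Lemmas 1 and 2 and Eq. (2.6) were proved for Lipschitz data, so the main result extends directly. For a locally Lipschitz function $\Phi$, let $\bar\partial\Phi(x)$ be Clarke's generalized gradient. It is the convex hull of $\partial\Phi(x)$, and it is nonempty and compact.

**Proposition 4:** Let $x^*$ be a local minimum of problem (1.1)-(1.2), with $f$ and $G$ Lipschitz near $x^*$. If $\kappa=0$, then $0\in\partial f(x^*)+N_X(x^*)$. If $\kappa>0$, then Prop. 1(b) holds with conditions (i) and (iii) replaced by:

(i′) $0\in\partial\big(\mu_0f+(y^*)'G\big)(x^*)+N_X(x^*)$.

(iii′) For all $k$,
$$0\in\mu_0\bar\partial f(x^*)+c^k\sum_{i=1}^pv_i(x^k)\,\bar\partial G_i(x^*)+N .$$

**Proof:** If $\kappa=0$, the inequality in the proof of Prop. 1(a) shows that $x^*$ is asymptotically stationary for $f$, with $z^k=x^*$. The argument leading to Eq. (2.6) then gives the first assertion.

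Suppose that $\kappa>0$, and let

$$K=\Big\{y\ \Big|\ 0\in\mu_0\bar\partial f(x^*)+\sum_{i=1}^py_i\,\bar\partial G_i(x^*)+N\Big\}.$$

The generalized gradient of a linear combination is contained in the same combination of the generalized gradients ([Cla83], Section 2.3). Hence $M\subset K$ by Eq. (2.6).

Consider the subset of $K$ obtained by restricting $y$ to one closed orthant and replacing $N$ by one of its closed convex pieces. This subset is closed, since the generalized gradients are compact. It is convex, since $\alpha D+\beta D=(\alpha+\beta)D$ for every convex set $D$ when $\alpha\beta\ge0$. The set $K$ is the union of these finitely many subsets. Lemma 2 therefore gives (ii), (iii′), and (iv), and Eq. (2.6) gives (i′). **Q.E.D.**

In the convex case, stationarity becomes minimization. Here a Lagrange multiplier means a vector $y\in Y$ with $f(x^*)=\min_{x\in X}\{f(x)+y'G(x)\}$.

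**Proposition 5:** Let $X$ be closed and convex, let $f$ and the $g_j$ be real-valued and convex on $\Re^n$, and let the $h_i$ be affine. Suppose that $x^*$ minimizes $f$ over $C$ but not over $X$. Then $\kappa>0$, and there exist a sequence $\{x^k\}\subset X$ converging to $x^*$ and scalars $c^k>0$ such that, for every $k$, the vector $y^k=c^kv(x^k)$ is a nonzero element of $Y$ and

$$f(x^k)<f(x^*),\qquad\mu_0f(x^*)=\min_{x\in X}\big\{\mu_0f(x)+(y^k)'G(x)\big\},$$

where $\mu_0=1/\kappa$. If Lagrange multipliers exist, then $\kappa<\infty$, and the vectors $\kappa y^k$ are Lagrange multipliers that converge to the one of minimum norm.

**Proof:** The subdifferentials and the normal cone are now those of convex analysis. If $\kappa=0$, Prop. 4 would imply that $x^*$ minimizes $f$ over $X$. So $\kappa>0$, and we apply Prop. 4 with $N=N_X(x^*)$.

By (ii), $y^k$ is a nonzero element of $Y$, and hence $(y^k)'G(x^*)=0$. By (iii′), $x^*$ minimizes the convex function $\mu_0f+(y^k)'G$ over $X$. This proves the first assertion.

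If $\bar y$ is the Lagrange multiplier of minimum norm, then $f(x^*)\le f+\|\bar y\|\,\|v\|$ on $X$, so $\kappa\le\|\bar y\|$. The vectors $\kappa y^k$ are then Lagrange multipliers. By (iv) they converge to a Lagrange multiplier of norm $\kappa$, which must be $\bar y$. **Q.E.D.**

This strengthens Prop. 10 of [BeO02]. Under our assumptions, it also turns the asymptotic proportionality of [BOT06] into an exact relation. That paper additionally treats problems without optimal solutions and problems with a duality gap, which we do not consider.

## 5. EXAMPLES AND COUNTEREXAMPLES

In all the examples, $x^*$ is the origin and is the only feasible point.

**Example 1**

This example separates the CV condition from the exact CV condition. Let $X=\Re$, $m\ge2$, $r=0$, and

$$f(t)=-t,\qquad h_i(t)=t^i,\quad i=1,\dots,m.$$

Here $\kappa=1$, and the Lagrange multipliers are the vectors with $\lambda_1=1$. The one of minimum norm is $(1,0,\dots,0)$. It satisfies Eqs. (1.4) and (1.5), and singles out the first constraint. Yet deleting that constraint leaves the feasible set unchanged.

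The Lagrange multipliers satisfying the exact CV condition are those with all coordinates positive. They correctly indicate that every constraint must be relaxed. Among them are the vectors

$$v(t)/t=(1,t,\dots,t^{m-1}),\qquad t>0,$$

as Prop. 2(b) predicts.

Any $m$ of these vectors are linearly independent. Hence the multiplier $c^kv(x^k)$ in Prop. 1 cannot in general be independent of $k$, and $q=p$ may be necessary in Lemma 1. The example also shows that one cannot take $\epsilon=0$ in Prop. 1(b) or Prop. 2(a).

**Example 2**

This example shows that the new conditions can exclude $\mu_0=0$ when those of [BeO02] cannot. Let

$$X=\{x\in\Re^2 \mid |x_2|\ge x_1^2,\ |x_1|\ge x_2^2\},\qquad f(x)=-x_1,\qquad h_1(x)=x_1,\qquad h_2(x)=x_2 .$$

We have $T_X(0)=\Re^2$. Every nonzero boundary point near the origin lies on just one of the four bounding parabolas. It follows that $N_X(0)$ is the union of the two coordinate axes, a piecewise convex cone.

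The choice $\mu_0=0$, $y=(1,0)$, $x^k=(1/k,1/k^2)$ satisfies Eqs. (1.3) and (1.4), with $f(x^k)<f(0)$. However, every nonzero point of $X$ has two nonzero coordinates. So no nonzero $y$ satisfies both the exact CV condition and Eq. (1.3) with $\mu_0=0$. For the same reason, $W=C$ when $N=N_X(0)$, and Prop. 3(b) applies.

The only Lagrange multiplier is $(1,0)$, and it fails the exact CV condition. Thus regularity in Prop. 2(b) cannot be weakened to convexity of $T_X(x^*)$, and "R-multiplier" in Prop. 2(a) cannot be replaced by "Lagrange multiplier." The vectors $kv(x^k)=(1,1/k)$ are R-multipliers, in agreement with Prop. 1.

**Example 3**

This example shows that the quadratic penalty sequence does not suffice for Prop. 1. Let

$$X=\Re^2,\qquad f(x)=-x_1-x_1x_2,\qquad h_1(x)=x_1,\qquad h_2(x)=x_2 .$$

Equation (1.3) forces $\lambda_2=0$. The penalized cost used in [BeO02] is $f(x)+\frac{k+1}{2}\|x\|^2$, and its minimum is attained at

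$$x^k=\frac{1}{k(k+2)}\,(k+1,\,1).$$

Each of these points violates the second constraint. Hence condition (ii), and condition (iii) with $N=\{0\}$, fail along every subsequence. Both hold along the sequence $(1/k,0)$.

**Example 4**

This example illustrates Prop. 3 for $X=\Re^2$ and $N=\{0\}$. The constraints

$$h_1(x)=x_2,\qquad g_1(x)=(x_1-1)^2+x_2^2-1,\qquad g_2(x)=(x_1+1)^2+x_2^2-1$$

are taken from Example 5 of [BeO02]. It is shown there that the origin is not quasinormal, and exactness of the penalty is verified by a separate argument.

The set $W$ is defined by $x_2=0$ and $g_1^+(x)=g_2^+(x)$. For $x_2=0$ and $0<|x_1|<2$, exactly one of $g_1(x)$ and $g_2(x)$ is positive. So $W$ and $C$ coincide near the origin, and Prop. 3(b) gives an exact penalty for every smooth cost.
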